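# ITERATED FEATURE TRANSPORT: ALL-ORDER ACCURACY AND A SHARP THRESHOLD FOR PARALLEL TEST-TIME LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A test-time training (TTT) layer takes one gradient step per token, and hardware favors computing a block of $b$ such steps at once. For two-layer fast weights, `FF-TTT` reproduces the sequential output layer through second order, provided that both step sizes $\eta_1,\eta_2$ are small compared with $1/b$. We extend this guarantee to every order, to both layers and all reads, and to large steps. When transport and the delta-rule solve are repeated $m$ times, as in `ParaTTT`, we prove that the gradient error is multiplied by at most
$$\min\{C\gamma\log^2(2d),\ C\Gamma/m\}^m,\qquad \gamma=\eta_1\|K\|^2(1+\eta_2\|V\|^2),\quad \Gamma=b\eta_1(1+b\eta_2),$$
where $K,V\in\mathbb R^{d\times b}$ hold the keys and values. The bound holds from any starting point and requires no contraction hypothesis. For small steps it gives error $\mathcal O((b\eta_{\max})^{m+2})$. The proof rests on a Lipschitz estimate for the delta rule and its backward pass that involves only spectral norms. We also show that the resulting threshold is optimal up to a constant factor for all algorithms, unless $\mathsf{NC}=\mathsf P$. Evaluating the layer is in $\mathsf{NC}$ when $\gamma\log^2(2d)$ is below one constant, and it is $\mathsf P$-hard when $\gamma\log^2(2d)$ may reach another, even with one hidden unit.

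## 1 INTRODUCTION

A TTT layer remembers its context by fitting a small network to it (Sun et al., 2025; Zhang et al., 2026). If the network is linear, the updates form the delta rule, and one triangular solve evaluates a whole block exactly (Schlag et al., 2021; Yang et al., 2024). A hidden layer creates a feedback loop. The first layer determines the features that the output layer stores, and the output layer determines the gradients that move the first.

Anonymous (2027) recover part of this loop with `FF-TTT`, which shifts the features by causal linear attention before the solve. Their main result, Proposition 4.1, shows that the output layer is then correct up to $\mathcal O((b\eta_{\max})^3)$, where $\eta_{\max}=\max\{\eta_1,\eta_2\}$. The first layer and the reads keep lower-order errors. The result also needs $b\eta_2$ to be small, which fails at practical block sizes, as their Remark A.6 points out. This leaves a question. *RQ: How accurately, and up to what step sizes, can sequential two-layer TTT be evaluated in parallel?*

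We answer it by analyzing the iteration that feeds the output of the solve back into the transport step. The iteration itself is due to Loo et al. (2026). What is new here is its convergence theory and a matching lower bound. A generic perturbation argument charges every memory write as a possible source of error growth, so it is uninformative when $\eta_2$ is of order one. We use instead the fact that these writes dissipate energy.

Our contributions are:

- **A spectral stability bound.** The map from features to feature gradients through the delta rule is Lipschitz, with a constant that depends on the block only through $\eta_2\|V\|^2$ and the entrance state (Lemma 3.2).
- **Global convergence.** For smooth bounded features, the iteration converges at a factorial rate for every $\eta_1$, with $\eta_2$ as large as the full delta-rule step. It contracts, whatever the block length, when $\gamma\log^2(2d)$ is small (Theorem 3.3).
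- **All orders.** For small steps, $m$ passes match both layers and all reads through order $m+1$. One pass already extends the `FF-TTT` order of accuracy from the output layer to the whole TTT layer (Corollary 3.4).
- **A sharp threshold.** Unless $\mathsf{NC}=\mathsf P$, no parallel algorithm can relax the spectral condition by more than a constant factor. For steps $\eta_j=b^{-\sigma_j}$ with $\eta_1\le\eta_2$, the boundary is exactly $\sigma_1+\sigma_2=2$ (Theorem 4.1).

## 2 BACKGROUND AND RELATED WORK

### 2.1 Test-Time Training

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. The operator $\mathcal U$ keeps the strictly upper-triangular part of a matrix.

**Sequential update.** A block consists of keys, queries and values $k_t,q_t,v_t\in\mathbb R^d$ for $t=1,\dots,b$. The fast-weight network is $k\mapsto W_2\psi(W_1k)$, where the feature map $\psi$ has Jacobian $J$ and need not act elementwise. Starting from $(W_{1,0},W_{2,0})$, gradient descent on the squared reconstruction loss computes
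$$u_t=W_{1,t-1}k_t,\quad h_t=\psi(u_t),\quad r_t=W_{2,t-1}h_t-v_t,\quad y_t=W_{2,t-1}^\top r_t,\quad e_t=J(u_t)^\top y_t,$$
$$W_{1,t}=W_{1,t-1}-\eta_1e_tk_t^\top,\qquad W_{2,t}=W_{2,t-1}-\eta_2r_th_t^\top,\qquad o_t=W_{2,t}\psi(W_{1,t}q_t).\tag{1}$$
The matrices $K,V,U,\Phi,R,Y,E$ have columns $k_t,v_t,u_t,h_t,r_t,y_t,e_t$. We denote the gradients produced by (1) by $E^{\rm seq}$.

**Parallel forms.** Mini-batch TTT evaluates all gradients at the block entrance. Zhong et al. (2026) keep this approximation but treat per-token momentum and decay exactly. `FF-TTT` keeps it for $e_t$ only. `GradLev` predicts the gradients with an auxiliary network and shows that self-consistent predictions are exact (Liu & Liu, 2026).

Closest to our work is `ParaTTT` (Loo et al., 2026), which refines the gradients iteratively. Its authors prove exactness after $b$ undamped passes, and geometric convergence of a two-layer variant under sufficient contraction conditions. We obtain a rate without such conditions, together with a contraction criterion that is optimal up to a constant.

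### 2.2 Parallel Evaluation of Recurrences

**Fixed-point methods.** Factorial convergence and exponentially weighted norms are classical in the study of Picard iteration and waveform relaxation (Bielecki, 1956; Lelarasmee et al., 1982). Applied directly to (1), they require a number of passes at least proportional to $b\eta_{\max}$. Parallel Newton methods (Lim et al., 2024) have been analyzed through Lyapunov exponents of the trajectory (Gonzalez et al., 2025). Our criterion can be computed from the inputs alone.

**Hardness.** Online gradient descent can simulate general computations (Chatziafratis et al., 2019), and nonlinear RNNs can solve $\mathsf P$-complete problems (Merrill et al., 2026). We borrow the idea of encoding gates in training examples. The additional difficulty is to do so within a constant factor of the regime where the layer provably parallelizes.

## 3 ITERATED FEATURE TRANSPORT

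### 3.1 One Pass

Given an estimate $E$ of the first-layer gradients, a *pass* computes
$$\begin{aligned}
&U=W_{1,0}K-\eta_1E\,\mathcal U(K^\top K),\qquad \Phi=\psi(U),\\
&R\,\big(I+\eta_2\,\mathcal U(\Phi^\top\Phi)\big)=W_{2,0}\Phi-V,\\
&Y=W_{2,0}^\top R-\eta_2\Phi\,\mathcal U(R^\top R),\qquad \mathcal F(E)_t=J(u_t)^\top y_t.
\end{aligned}\tag{2}$$
The first line is feature transport, with $\psi$ evaluated at the shifted preactivations. Substituting $W_{2,t}=W_{2,0}-\eta_2\sum_{i\le t}r_ih_i^\top$ shows that the other two lines give the exact $r_t$ and $y_t$ of the delta rule on these features. Hence $\mathcal F(E^{\rm seq})=E^{\rm seq}$. A pass costs one triangular solve and two causal attention products.

We iterate $E^{(m)}=\mathcal F(E^{(m-1)})$ and write $\varepsilon_m=\|E^{(m)}-E^{\rm seq}\|_F$.

**Assumption 3.1 (Bounded data and features).** *For some $\beta\ge1$, the quantities $|k_t|$, $|q_t|$, $|v_t|$, $\|W_{2,0}\|$, $\sup|\psi|$ and $\sup\|J\|$ are at most $\beta$, and $\psi$ and $J$ are $\beta$-Lipschitz. Moreover, $\eta_2\sup|\psi|^2\le1$.*

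For example, $\psi=\mathrm{SiLU}/\sqrt{1+|\mathrm{SiLU}|^2}$ satisfies the conditions on $\psi$ with an absolute $\beta$, at every width and for every $\eta_2\le1$. Nothing is assumed about the trajectory. In this section $C$ depends only on $\beta$, and
$$\gamma=\eta_1\|K\|^2(1+\eta_2\|V\|^2),\qquad \Gamma=b\eta_1(1+b\eta_2),\qquad \lambda=1+\lceil\log_2d\rceil.$$

### 3.2 Stability of the Memory

**Lemma 3.2 (Spectral stability of the delta rule).** *Run the delta rule from $W_{2,0}$ with values $V$ on two feature sequences $\Phi,\Phi'$ whose columns have squared norm at most $1/\eta_2$. Let $S^2=\|W_{2,0}\|^2+\eta_2\|V\|^2$ and $\delta=\|\Phi-\Phi'\|_F$. Then*
$$\|R-R'\|_F\le4S\delta,\qquad \max_t\|W_{2,t}-W'_{2,t}\|_F\le3S\sqrt{\eta_2}\,\delta,$$
$$\|Y-Y'\|_F\le\big(6S^2+\eta_2\|\mathcal U(R'^\top R')\|\big)\,\delta\le10\lambda S^2\delta.$$

The proof is in Appendix A.2. A perturbed feature reaches each later token through a long product of noncommuting contractions, and bounding these contributions separately would lose a factor of $b$. We dilate the contractions to orthogonal matrices, so that the product splits into one factor for the writing token and one for the reading token.

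### 3.3 Convergence and Order of Accuracy

**Theorem 3.3 (Global convergence).** *Under Assumption 3.1, for every $b$, every $\eta_1$, every $E^{(0)}$ and every $m\ge1$,*
$$\varepsilon_m\le\min\Big\{C\lambda^2\gamma,\ \frac{C\Gamma}{m}\Big\}^m\varepsilon_0.\tag{3}$$

The proof is in Appendix A.3. Thus $\mathcal O(\Gamma+\log(1/\epsilon))$ passes always reduce the error by a factor $\epsilon\le1/2$. The term $\Gamma$ disappears when $\lambda^2\gamma$ is small.

**Weights and reads.** Let $W^{(m)}_{2,t}$ be the memory computed in pass $m$, and put
$$W_{1,t}^{(m)}=W_{1,0}-\eta_1\sum_{i\le t}e_i^{(m)}k_i^\top,\qquad o_t^{(m)}=W^{(m)}_{2,t}\psi(W^{(m)}_{1,t}q_t).$$
The reads take two further attention products. We measure the distance to (1) by
$$\mathrm{Err}_m=\max_{t\le b}\Big(\|W^{(m)}_{1,t}-W_{1,t}\|_F+\|W^{(m)}_{2,t}-W_{2,t}\|_F+|o^{(m)}_t-o_t|\Big).$$

**Corollary 3.4 (All orders).** *Under Assumption 3.1, let $E^{(0)}$ be the gradients at the block entrance.*

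*(i) If $\Gamma\le1$, then $\mathrm{Err}_m\le\sqrt{1+b\eta_2}\,(C\Gamma/m)^m$.*

*(ii) If $b\eta_{\max}\le1$, then $\mathrm{Err}_m\le(C/m)^m\,(b\eta_{\max})^{m+2}$.*

*(iii) Suppose the conditions on $\psi$ and $J$ hold only on balls of radius $\varrho$ around the points $W_{1,0}k_t$ and $W_{1,0}q_t$. Then (3), (i) and (ii) remain true when $\Gamma\le\varrho/C$.*

The proof is in Appendix A.4. Parts (ii) and (iii) cover the locally smooth, small-step setting of Anonymous (2027), including unnormalized SwiGLU features. Part (i) gains a factor of $\Gamma$ per pass even when $b\eta_2$ is large. Appendix A.5 treats deeper networks, token-wise steps and decay gates.

## 4 THE LIMIT OF PARALLEL EVALUATION

Theorem 3.3 might reflect a weakness of the iteration (2). We show that its threshold belongs to the layer itself.

Let $\mathrm{READ}$ be the following problem for a network with one hidden unit, $\psi=\tanh$ and $W_{2,0}=0$. The input consists of rational keys, queries and values of norm at most one, a rational $W_{1,0}$, rational steps in $(0,1]$, and a tolerance $\epsilon$ with $1/\epsilon$ written in unary. The task is to output $o_b$ within $\epsilon$. Assumption 3.1 holds with $\beta=1$. As usual, $\mathsf{NC}$ means uniform circuits of polynomial size and polylogarithmic depth. Hardness is under $\mathsf{NC}$ reductions.

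**Theorem 4.1 (Sharp threshold).** *There are absolute constants $0<c_*<C_*$ such that the following hold.*

*(i) $\mathrm{READ}$ is in $\mathsf{NC}$ on instances with $\lambda^2\gamma\le c_*$. It is $\mathsf P$-hard on instances with $\lambda^2\gamma\le C_*$, even if $\eta_2=1$, $\|K\|\le3$ and $\|V\|\le2$.*

*(ii) Fix rationals $\sigma_1\ge\sigma_2\ge0$ with $\sigma_1>0$. On instances with $\eta_1=b^{-\sigma_1}$ and $\eta_2=b^{-\sigma_2}$, $\mathrm{READ}$ is in $\mathsf{NC}$ if $\sigma_1+\sigma_2\ge2$ and is $\mathsf P$-hard otherwise.*

The proof is in Appendix B. We show that a token sequence that doubles a weak signal can be combined with the cubic term of the dynamics to build error-correcting NAND gates. A repeated token gives the amplifier for (ii).

For (i), we use keys and values whose Gram matrices have bounded norm but whose causal parts have norm of order $\log d$. Their phases are opposite, so the feedback between the layers is positive and gains one logarithm in each direction. The same example shows, with no complexity assumption, that $\lambda^2$ in (3) cannot be replaced by $o(\lambda^2)$ (Remark B.3).

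## 5 DISCUSSION

Table 1 compares the guarantees.

**Table 1:** Error bounds relative to sequential TTT, with $x=b\eta_{\max}$.

| Regime | Quantity | `FF-TTT` | $m$ passes |
|---|---|---|---|
| small $x$ | output layer | $\mathcal O(x^3)$ | $\mathcal O(x^{m+2})$ |
| small $x$ | first layer | $\mathcal O(x^2)$ | $\mathcal O(x^{m+2})$ |
| small $x$ | reads | $\mathcal O(\eta_1+x^2)$ | $\mathcal O(x^{m+2})$ |
| large $b\eta_2$ | output layer | first order in $\eta_1$ | order $m$ in $\eta_1$ |
| any $b\eta_1$, $b\eta_2$ | gradients | no bound given | $\min\{C\lambda^2\gamma,C\Gamma/m\}^m\varepsilon_0$ |

**Operating regime.** We always have $\gamma\le\beta^4\Gamma$, and the gap can be of order $d^2$. If the keys and values are independent uniform unit vectors, then $\|K\|^2$ and $\|V\|^2$ are $\mathcal O(1+b/d)$ with high probability (Vershynin, 2018, Theorem 4.6.1). For $b=\mathcal O(d)$ and features in the unit ball, the iteration therefore contracts at $\eta_2=1$ and $\eta_1=c/\lambda^2$. The second-order theory needs both steps to be $\mathcal O(1/b)$.

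**Limitations.** The results concern the squared loss and forward evaluation. We report no experiments, and keys in trained models need not be isotropic. The constants $c_*$ and $C_*$ are far apart. Hardness is a worst-case statement at inverse-polynomial accuracy with growing $d$. Beyond the threshold, we do not claim that $\mathcal O(\Gamma)$ passes is optimal.

## 6 CONCLUSION

Iterating feature transport recovers sequential two-layer TTT to every order and tolerates a memory step of order one. The quantity that decides whether logarithmically many passes are guaranteed to suffice is $\eta_1\|K\|^2(1+\eta_2\|V\|^2)\log^2(2d)$. Once it may exceed a large enough constant, the layer can simulate arbitrary Boolean circuits.

## A THEORETICAL RESULTS AND PROOFS

**Conventions.** The constant $C$ depends only on $\beta$ and may grow from one occurrence to the next. We repeatedly use $\|XZ\|_F\le\|X\|\,\|Z\|_F$. The proofs of Theorem 3.3 and Corollary 3.4(i)–(ii) allow $\psi$ and $J$ to vary from one key or query to another, and they never use that $J$ is the derivative of $\psi$.

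### A.1 Three classical tools

The first tool is the energy inequality behind the $H^\infty$ theory of the LMS filter (Hassibi et al., 1996).

**Lemma A.1 (Energy).** *Let $|h_t|\le1$, $v_t\in\mathbb R$ and $w_t=w_{t-1}-(w_{t-1}^\top h_t-v_t)h_t$. Then*
$$|w_t|^2+\sum_{i\le t}(w_{i-1}^\top h_i)^2\le|w_0|^2+\sum_{i\le t}v_i^2.$$

*Proof.* With $p=w_{t-1}^\top h_t$, we have $|w_t|^2-|w_{t-1}|^2\le-2p(p-v_t)+(p-v_t)^2=v_t^2-p^2$. Sum over $t$. □

Multiplying $h_t$ and $v_t$ by $\sqrt{\eta_2}$ turns the memory update into a delta rule with unit step. It leaves $W_{2,t}$ unchanged and multiplies $r_t$ and $y_t$ by $\sqrt{\eta_2}$. Applying Lemma A.1 to $W_{2,t}^\top z$ for every unit vector $z$ gives $\|W_{2,t}\|\le S$ and $\sqrt{\eta_2}\|R+V\|\le S$. We can also apply it to the rows of $W_{2,t}-W_{2,0}$, which follows the delta rule from zero with values $v_t-W_{2,0}h_t$. Together these give
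$$\|W_{2,t}\|\le S,\qquad \sqrt{\eta_2}\,\|R\|\le2S,\qquad \|R\|_F\le2\|V-W_{2,0}\Phi\|_F.\tag{4}$$

The second tool is the logarithmic bound for triangular truncation (Kwapień & Pełczyński, 1970). For versions that depend on the rank, see Oswald & Zhou (2015) and Yu & Diakonikolas (2026).

**Lemma A.2 (Truncation).** *If $X$ has $d$ rows, then $\|\mathcal U(X^\top X)\|\le\min\{\|X\|_F^2,\ \lambda\|X\|^2\}$.*

*Proof.* The first bound follows from $\|X^\top X\|_F\le\|X\|_F^2$.

For the second, choose a pivot column such that the columns before it and the columns after it each carry at most half of $\|X\|_F^2$. Then $\mathcal U(X^\top X)$ is the direct sum of the truncations for these two groups, plus two off-diagonal rectangular blocks of $X^\top X$. Each rectangle is also a block of $X^\top X-\frac12\|X\|^2I$, so it has norm at most $\frac12\|X\|^2$.

Recurse within the groups. Each level contributes at most $\|X\|^2$. After $\lceil\log_2d\rceil$ levels, every group has squared Frobenius norm at most $\|X\|_F^2/d\le\|X\|^2$, and the first bound applies. □

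The third tool is a consequence of unitary dilation (Sz.-Nagy, 1953).

**Lemma A.3 (Dilation).** *Let $P_1,\dots,P_b$ be symmetric $n\times n$ matrices of norm at most one, and let $N\in\mathbb R^{b\times b}$ be strictly upper triangular. For all $x_1,\dots,x_b\in\mathbb R^n$,*
$$\sum_t\Big|\sum_{i<t}N_{it}P_{t-1}\cdots P_{i+1}x_i\Big|^2\le\|N\|^2\sum_i|x_i|^2.$$

*Proof.* Work in $(\mathbb R^n)^{b+1}$, with components numbered $0,\dots,b$, and let $\iota$ embed $\mathbb R^n$ as component $0$. Put $Q_t=(I-P_t^2)^{1/2}$. Let $\Omega_t$ act on components $0$ and $t$ by the orthogonal matrix $\begin{pmatrix}P_t&-Q_t\\Q_t&P_t\end{pmatrix}$, and let it fix the other components.

When $\Omega_{i+1},\dots,\Omega_{t-1}$ are applied in turn to $\iota x$, component $j$ is still zero at the moment $\Omega_j$ acts. With $O_t=\Omega_t\cdots\Omega_1$, it follows that
$$P_{t-1}\cdots P_{i+1}=\iota^\top O_{t-1}O_i^\top\iota.$$
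Let $X$ have columns $O_i^\top\iota x_i$. The $t$-th inner sum equals $\iota^\top O_{t-1}(XN)_t$. The left side is therefore at most $\|XN\|_F^2\le\|N\|^2\|X\|_F^2$. □

### A.2 Proof of Lemma 3.2

*Proof.* By the rescaling above, we may take $\eta_2=1$. Write
$$\delta_t=h_t-h_t',\qquad \Delta_t=W_{2,t}-W'_{2,t},\qquad f_t=W'_{2,t-1}\delta_t,\qquad P_t=I-h_th_t^\top.$$
By (4), the matrix $F=[f_1,\dots,f_b]$ has $\|F\|_F\le S\delta$. Subtracting the two recurrences gives
$$r_t-r'_t=\Delta_{t-1}h_t+f_t,\qquad y_t-y_t'=W_{2,t-1}^\top(r_t-r_t')+\Delta_{t-1}^\top r'_t.\tag{5}$$
It also gives $\Delta_t=A_t+B_t$, where $A_0=B_0=0$ and
$$A_t=A_{t-1}P_t-f_th_t^\top,\qquad B_t=B_{t-1}P_t-r'_t\delta_t^\top.\tag{6}$$

*The term $A$.* This is a delta rule with values $-f_t$. Lemma A.1, applied to each row, gives
$$\|A_t\|_F\le S\delta,\qquad \sum_t|A_{t-1}h_t|^2\le S^2\delta^2.$$
Applied to $A_s^\top z$, it gives $|A_s^\top z|\le|F^\top z|$ for all $s$ and $z$. Taking $s=t-1$ and $z=r'_t$,
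$$\sum_t|A_{t-1}^\top r_t'|^2\le\|F^\top R'\|_F^2\le(2S^2\delta)^2.$$

*The term $B$.* Let $\delta_{i,t}=P_t\cdots P_{i+1}\delta_i$, so that $B_t=-\sum_{i\le t}r_i'\delta_{i,t}^\top$. Since $|\delta_{i,t}|\le|\delta_i|$, we have $\|B_t\|_F\le\|R'\|\delta\le2S\delta$.

Next let $M_{it}=\delta_{i,t-1}^\top h_t$ for $i<t$, and $M_{it}=0$ otherwise. Lemma A.1 with initial vector $\delta_i$ and zero values gives $\sum_tM_{it}^2\le|\delta_i|^2$. Hence
$$\sum_t|B_{t-1}h_t|^2=\|R'M\|_F^2\le(2S\delta)^2.$$
Finally, $B_{t-1}^\top r_t'=-\sum_{i<t}(r_i'^\top r_t')\,\delta_{i,t-1}$. Lemma A.3 gives
$$\sum_t|B_{t-1}^\top r'_t|^2\le\|\mathcal U(R'^\top R')\|^2\delta^2.$$

*Combination.* We obtain $\|\Delta_t\|_F\le3S\delta$. By (5), $\|R-R'\|_F\le(S+2S+S)\delta$, and
$$\|Y-Y'\|_F\le\big(4S^2+2S^2+\|\mathcal U(R'^\top R')\|\big)\delta.$$
By Lemma A.2 and (4), the last norm is at most $4\lambda S^2$. □

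### A.3 Proof of Theorem 3.3

*Proof.* Run a pass on two inputs $E$ and $E'$.

*From preactivations to gradients.* We have
$$\mathcal F(E)_t-\mathcal F(E')_t=J(u_t)^\top(y_t-y_t')+\big(J(u_t)-J(u'_t)\big)^\top y_t'.$$
By (4), $|y_t'|\le\beta S(S+1)$ and $\|R'\|_F^2\le Cb$. Lemma A.2 then gives $\eta_2\|\mathcal U(R'^\top R')\|\le\min\{4\lambda S^2,Cb\eta_2\}$. Also $S^2\le\beta^2+\eta_2\|V\|^2\le\beta^2(1+b\eta_2)$. Applying Lemma 3.2 to the first $s$ tokens, for any $s\le b$, yields
$$\sum_{t\le s}|\mathcal F(E)_t-\mathcal F(E')_t|^2\le L^2\sum_{t\le s}|u_t-u_t'|^2,\qquad L=C\min\{\lambda(1+\eta_2\|V\|^2),\ 1+b\eta_2\}.\tag{7}$$

*Spectral rate.* By (2) and Lemma A.2, $\|U-U'\|_F\le\eta_1\lambda\|K\|^2\|E-E'\|_F$. With (7), this shows that $\mathcal F$ is $C\lambda^2\gamma$-Lipschitz in the Frobenius norm. Since $E^{\rm seq}$ is a fixed point, the first bound follows.

*Factorial rate.* For $\mu>0$ put $\|X\|_\mu^2=\sum_te^{-2\mu t}|x_t|^2$. The weights decrease, so this is a nonnegative combination of the prefix sums $\sum_{t\le s}|x_t|^2$. Thus (7) gives $\|\mathcal F(E)-\mathcal F(E')\|_\mu\le L\|U-U'\|_\mu$. Moreover,
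$$e^{-\mu t}|u_t-u_t'|\le\beta^2\eta_1\sum_{i<t}e^{-\mu(t-i)}\,e^{-\mu i}|e_i-e_i'|.$$
Young's convolution inequality and $\sum_{j\ge1}e^{-\mu j}\le1/\mu$ give
$$\|\mathcal F(E)-\mathcal F(E')\|_\mu\le\frac{\beta^2\eta_1L}{\mu}\,\|E-E'\|_\mu.\tag{8}$$
Since $e^{-\mu b}\|X\|_F\le\|X\|_\mu\le\|X\|_F$, we get $\varepsilon_m\le e^{\mu b}(\beta^2\eta_1L/\mu)^m\varepsilon_0$. Choose $\mu=m/b$ and use $b\eta_1L\le C\Gamma$. □

### A.4 Proof of Corollary 3.4

*Proof.* Put $\hat\varepsilon_m=\varepsilon_m/\sqrt b$ and $x=b\eta_{\max}$.

*From gradients to weights.* The first-layer error is at most $\eta_1\|K\|\varepsilon_m\le Cb\eta_1\hat\varepsilon_m$. By Lemma A.2, the features of pass $m$ differ from the sequential features by $\delta\le Cb\eta_1\varepsilon_{m-1}$.

The output-layer error is at most $C\eta_2\sqrt b\,\delta$. For $b\eta_2\ge1$, this follows from Lemma 3.2 because $S\le C\sqrt{b\eta_2}$. For $b\eta_2\le1$, use
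$$\Delta_t=-\eta_2\sum_{i\le t}\big[(r_i-r_i')h_i^\top+r_i'\delta_i^\top\big],$$
together with $\|R-R'\|_F\le C\delta$ and $\|\Phi\|_F,\|R'\|_F\le C\sqrt b$.

The read error is at most $\beta$ times the output-layer error plus $\beta^2S$ times the first-layer error. For all admissible step sizes, therefore,
$$\mathrm{Err}_m\le C\big(b^2\eta_1\eta_2\,\hat\varepsilon_{m-1}+b\eta_1\sqrt{1+b\eta_2}\;\hat\varepsilon_m\big).\tag{9}$$

*Initial error.* By (4), every output of $\mathcal F$, including $E^{\rm seq}$, satisfies
$$\|E\|_F\le C\sqrt{b(1+b\eta_2)}.\tag{10}$$
The entrance gradients satisfy (10) as well. Hence $\hat\varepsilon_0\le C\sqrt{1+b\eta_2}$.

If $x\le1$, then $S$, $|r_t|$ and $|e_t|$ are at most $C$ along (1), so both layers stay within $Cx$ of the entrance state. The gradient $e_t$ is a $C$-Lipschitz function of the weights on $\{\|W_2\|\le S\}$. In this case $\hat\varepsilon_0\le Cx$.

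*Parts (i) and (ii).* Insert (3) into (9), and use $m^m\le C^m(m-1)^{m-1}$ with $0^0=1$. For (i), both coefficients in (9) are at most $\Gamma\le1$. For (ii), they are at most $x^2$ and $\sqrt2\,x$, and $\Gamma\le2x$.

*Part (iii).* For each key and query, precompose $\psi$ and $J$ with the projection onto the corresponding ball. The modified maps satisfy the global bounds, so all of the above applies to the modified recurrence and passes. By (10), every first-layer state in them lies within $\eta_1\|K\|\,\|E\|_F\le C\Gamma$ of $W_{1,0}$. If $\Gamma\le\varrho/C$ with $C$ large enough, no projection ever acts, and the modified and original computations coincide. □

### A.5 Deeper networks, token-wise steps and gates

**Remark A.4 (Depth).** Let $\vartheta$ collect all weights below the output layer, and let $\psi_t(\vartheta)$ be the feature of token $t$. This is the setting above with $W_1=\vartheta$, scalar keys and queries equal to $1$, and token-dependent feature maps. The factorial bound in (3) and Corollary 3.4 therefore hold at any depth, with $\beta$ bounding these maps, locally in the case of part (iii). For an MLP, each token's gradient has rank one in each layer, so a pass takes two attention products per hidden layer.

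**Corollary A.5 (Token-wise steps and gates).** *Suppose token $t$ first replaces each $W_j$ by $W_{j,0}+g_t(W_j-W_{j,0})$ with $g_t\in[0,1]$, and then takes steps $\eta_{j,t}\in[0,\eta_j]$. Define a pass using the same gates and steps. Under Assumption 3.1,*
$$\varepsilon_m\le\big(Cb\eta_1(1+b\eta_2)^{3/2}/m\big)^m\varepsilon_0.$$

*Proof.* Rescale $h_t$ and $v_t$ by $\sqrt{\eta_{2,t}}$. Shrinking $w$ before a step only lowers $|w|$, so Lemma A.1 persists, with predictions taken after the shrinkage. Applied to the rows of $W_{2,t}-W_{2,0}$, it bounds $\|W_{2,t}\|$ and the Frobenius norm of the rescaled residuals by $S_*=C\sqrt{1+b\eta_2}$.

The splitting (6) holds with $g_tP_t$ in place of $P_t$, and with $f_t$ formed from the shrunken state. The bounds on $\|A_t\|_F$ and $\|B_t\|_F$ give $\|\Delta_t\|_F\le2S_*\sqrt{\eta_2}\,\delta$, where $\delta$ is the unscaled feature error.

On $\{\|W\|\le S_*\}$, the unscaled expression $W^\top(Wh-v)$ is $CS_*$-Lipschitz in $W$ and $S_*^2$-Lipschitz in $h$. Summing over tokens gives (7) with $L=CS_*^3$. The transport coefficients are still at most $\beta^2\eta_1$, so the weighted argument applies unchanged. □

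## B PROOF OF THEOREM 4.1

All constants in this appendix are absolute. We use two standard facts (Greenlaw et al., 1995). Products and inverses of rational matrices are computable in $\mathsf{NC}$. Evaluating a topologically ordered NAND circuit of fan-out at most two is $\mathsf P$-complete.

### B.1 Upper bounds

If $\lambda^2\gamma\le c_*$ with $c_*$ small, then $\mathcal F$ is a $\frac12$-contraction in the Frobenius norm. If $\sigma_1+\sigma_2\ge2$, then $\sigma_1\ge1$ and $\Gamma\le2$. In that case (8), with $\mu=2\eta_1L=\mathcal O(1/b)$, makes $\mathcal F$ a $\frac12$-contraction in a norm within a constant factor of the Frobenius norm. By (9) and (10), $\mathcal O(\log(2b/\epsilon))$ passes suffice in both cases.

Each pass can be computed in $\mathsf{NC}$ to polynomially many bits. We evaluate $\tanh$ by the exponential series, or by $\pm1$ for large arguments, and round the features within $[-1,1]$. The matrix operations are then performed exactly. Lemma 3.2 bounds the effect of the rounding, and contraction keeps the accumulated error within a constant multiple of the error per pass.

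### B.2 From amplifiers to circuits

Write $W_1=w^\top$, $W_2=a$ and $\theta=\eta_1\eta_2$. With $u=w^\top k$ and $h=\tanh u$, a token $(k,v)$ performs the simultaneous update
$$a\leftarrow(1-\eta_2h^2)\,a+\eta_2hv,\qquad w\leftarrow w+\eta_1(1-h^2)\big(a^\top v-|a|^2h\big)k.\tag{11}$$

**Definition B.1 (Amplifier).** Let $k_j,v_j$, for $j\ge0$, be finitely supported rational vectors of norm at most one. Suppose that $k_i^\top k_j=\kappa_{j-i}$ and $v_i^\top v_j=\nu_{j-i}$ for $i<j$. Define formal power series by
$$\kappa(\zeta)=\sum_{j\ge1}\kappa_j\zeta^j,\qquad \nu(\zeta)=\sum_{j\ge1}\nu_j\zeta^j,\qquad \sum_{j\ge0}c_j\zeta^j=\frac1{1-\theta\kappa(\zeta)\nu(\zeta)}.$$
If $T$ is the first index with $|c_T|\ge2$, we call $(k_j,v_j)_{j\le T}$ an *amplifier of length $T$*.

**Proposition B.2 (Simulation).** *Let $\theta\le10^{-3}$, and suppose an amplifier of length $T$ is given. Put $\alpha=\alpha_0\theta/T^3$ for a small rational constant $\alpha_0$, and let $\Lambda=\ln(1/\alpha)$. Every NAND circuit of size $n$ and fan-out at most two, with given inputs, is simulated by a block of $\mathcal O(n\Lambda(T+\Lambda/\eta_2))$ tokens. A designated coordinate of the last read has modulus at least $\eta_2\alpha/2$, and its sign is the output of the circuit. If the amplifier's key and value matrices have norm at most one, then $\|K\|\le3$ and $\|V\|\le2$.*

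*Proof.* A *wire* is a vector $p$ with $|p|\le1$, and its value is the current $w^\top p$. Different wires occupy disjoint coordinates. By (11), a token changes $w$ only along its key.

The block is a sequence of modules. Each module uses fresh value coordinates, so the incoming $a$ is orthogonal to all of its values. Each module starts with $|a|\le\alpha^2$ and, as the estimates below show, ends with $|a|\le1$.

*Reset.* After each module, insert $\lceil4\Lambda/\eta_2\rceil$ tokens, or any constant multiple more. Each has value zero, and its key is a fresh coordinate on which $w$ equals $1$. Since $\tanh^2(1)>1/2$, each token multiplies $a$ by a factor in $[0,1-\eta_2/2]$. This restores $|a|\le\alpha^2$ and touches no wire.

*Gain module.* Let $p$ have value $s$ with $|s|\le2\alpha$, and let $G$ be rational with $|G|\le2$. Place a copy of the amplifier in fresh coordinates, on which $w$ is zero. Feed the tokens
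$$\big((G/c_T)\,p,\ v_0\big),\quad (k_1,v_1),\quad\dots,\quad(k_{T-1},v_{T-1}).$$
We claim that the output wire $k_T$ then has value
$$Gs\,\big(1+\mathcal O(T^4\alpha^2)\big).\tag{12}$$

Let $u_0=Gs/c_T,\ u_1,\dots,u_{T-1}$ be the preactivations, and let $u_T$ be the output value. Put $M=3|u_0|\le6\alpha$. Fix $j\le T$ and suppose that $|u_i|\le M$ for all $i<j$. Just before token $i<j$, we have $|a|\le\alpha^2+TM\le7T\alpha$ and
$$a^\top v_i=\eta_2\sum_{l<i}\nu_{i-l}\,h_l\prod_{l<l'<i}(1-\eta_2h_{l'}^2)=\eta_2\sum_{l<i}\nu_{i-l}\,u_l+\mathcal O(T^2\alpha^2M).$$
The factor $1-h_i^2$ and the term $|a|^2h_i$ in (11) contribute errors of the same size. Therefore
$$u_j=\theta\sum_{0\le l<i<j}\kappa_{j-i}\,\nu_{i-l}\,u_l+f_j,\qquad |f_j|\le CT^3\alpha^2M.$$
The solution of this convolution equation is $u_j=c_ju_0+\sum_{i=1}^jc_{j-i}f_i$. Every coefficient in the sum has index below $T$, and hence modulus below $2$. So
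$$|u_j-c_ju_0|\le CT^4\alpha^2|u_0|.$$
For $j<T$ and small $\alpha_0$, this gives $|u_j|\le M$ and continues the induction. For $j=T$, it gives (12).

*Cubic module.* Let $|p|\le1$ and $w^\top p=s=\alpha\xi$ with $|\xi|\le2$. Fix a rational $\chi\in[0,3]$ and put $\tau=(1+\eta_2)\chi\alpha^2/4$. Take a fresh value coordinate $z$ and a fresh key coordinate $p'$ with $w^\top p'=0$. Feed
$$(p,\ -z/2),\qquad (p/2,\ (1-\tau)z),\qquad (p',\ z).$$
The first token has $a^\top v=0$, so it moves $w$ by $\mathcal O(\alpha^5)$. Using $\tanh s=s-s^3/3+\mathcal O(s^5)$, we find after the second token that
$$\frac{a^\top z}{\eta_2}=(1-\tau)\tanh\frac s2-\frac{\tanh s}2\Big(1-\eta_2\tanh^2\frac s2\Big)+\mathcal O(\alpha^5)=\frac{1+\eta_2}8\,(s^3-\chi\alpha^2s)+\mathcal O(\alpha^5).$$
The third token has $h=0$. It gives the wire $p'$ the value
$$\eta_1a^\top z=\tfrac18\theta(1+\eta_2)\,\alpha^3\big(\xi^3-\chi\xi+\mathcal O(\alpha^2)\big).\tag{13}$$
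The first two tokens move $w$ by at most $\theta\alpha/2+\mathcal O(\alpha^3)\le10^{-3}\alpha$.

*Applying a cubic polynomial.* Let $g(\xi)=\omega(\chi\xi-\xi^3)$ be one of
$$g_1(\xi)=\tfrac14(13\xi-9\xi^3),\qquad g_2(\xi)=\tfrac12(3\xi-\xi^3).$$
Write $-8\omega/(\theta(1+\eta_2)\alpha^2)$ as a product of $\mathcal O(\Lambda)$ rationals with moduli in $[1,2]$. Follow the cubic module by one gain module for each factor. The accumulated relative error in (12) is
$$\mathcal O(\Lambda T^4\alpha^2)=\mathcal O(T^4\alpha^{4/3})=\mathcal O(\alpha_0^{4/3}).$$
Suppose that $|\xi|\le1.1$ and $|g(\xi)|\le1.1$. The ideal signal never shrinks along the chain, so by induction every gain module receives a value of modulus at most $2\alpha$. By (13), for small $\alpha_0$ the final value is within $10^{-3}\alpha$ of $\alpha g(\xi)$.

*Gates.* Encode true and false by values within $0.01\alpha$ of $+\alpha$ and $-\alpha$. Circuit inputs are fresh coordinates of the initial $w$. For a gate with input wires $p_1,p_2$, take a fresh wire $p_0$ of value $\alpha$. Apply $g_1$ to $p=(p_0-p_1-p_2)/3$, and then apply $g_2$ to the result.

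The initial $\xi$ is within $0.007$ of $-1/3$ if both inputs are true, and within $0.007$ of $1/3$ or $1$ otherwise. We have
$$g_1(-1/3)=-1,\qquad g_1(1/3)=g_1(1)=1,\qquad |g_1'|\le4\ \text{ on }[-1.01,1.01].$$
So, in units of $\alpha$, the first result is within $0.03$ of the correct sign. The polynomial $g_2$ is odd and satisfies $g_2(1+t)=1-\frac32t^2-\frac12t^3$, so the second result is within $0.003$ of that sign. At most two later gates read this wire, and each disturbs it by at most $0.001$. The encoding is therefore preserved throughout the circuit.

*Output.* The last token has the output wire as its key and a fresh coordinate $z$ as its value. Its query is a fresh coordinate on which $w$ equals $1$. All other queries are zero. If the output wire has value $s$, then $z^\top o_b=\eta_2\tanh(s)\tanh(1)$, which has the required sign and size.

*Norms.* The matrix $V$ is block diagonal with blocks of norm at most $3/2$. The amplifier keys and the fresh-coordinate keys form a block-diagonal matrix of norm at most one. The remaining keys are combinations of wires, which are orthogonal and have norm at most one. Their coefficient matrix has absolute column sums at most $1$ and absolute row sums at most $5$, so its norm is at most $\sqrt5$. Hence $\|K\|^2\le6$. □

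In both applications below, $T$, $1/\theta$ and the dimension of the amplifier are polynomial in $n$. The numbers $T$ and $c_T$ are found by inverting a unit triangular rational matrix of polynomial size, and every gate uses the same template. The reduction is therefore in $\mathsf{NC}$. An inverse-polynomial tolerance $\epsilon\le\eta_2\alpha/4$ determines the sign.

### B.3 Hardness in part (ii)

Let all $k_j$ and $v_j$ equal one coordinate vector. Then $\kappa(\zeta)=\nu(\zeta)=\zeta/(1-\zeta)$, and for $j\ge1$,
$$c_j=\sum_{i\ge1}\theta^i\binom{j-1}{2i-1}=\frac{\sqrt\theta}2\Big[(1+\sqrt\theta)^{j-1}-(1-\sqrt\theta)^{j-1}\Big].$$
Thus $T=\mathcal O(\theta^{-1/2}\ln(1/\theta))$ and $\Lambda=\mathcal O(\ln(1/\theta))$. Since $\eta_1\le\eta_2$, we also have $1/\eta_2\le\theta^{-1/2}$. With $\theta=b^{-(\sigma_1+\sigma_2)}$, Proposition B.2 uses
$$\mathcal O\big(n\,b^{(\sigma_1+\sigma_2)/2}\ln^2b\big)$$
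tokens. If $\sigma_1+\sigma_2<2$, we can choose $b$ polynomial in $n$ so that this count is at most $b$ and $\theta\le10^{-3}$. Taking $b$ to be a suitable power of two makes both steps rational. Finally, pad the start of the block with zero tokens, which change nothing. □

### B.4 Hardness in part (i)

Let $D$ be the least power of two that exceeds both $n$ and a large absolute constant. Take
$$\eta_2=1,\qquad \eta_1=\theta=(200/\log_2D)^2\le10^{-3}.$$

*The filter.* Define $x\in\ell^2(\mathbb Z)$ by $x_0=1$, $x_j=\sin(\pi|j|/2)/|j|$ for $0<|j|\le D$, and $x_j=0$ otherwise. Its Fourier transform at frequency $\varphi$ is
$$1+\sum_{j=1}^D\frac{\sin j(\pi/2+\varphi)+\sin j(\pi/2-\varphi)}j.$$
The partial sums of $\sum_{j\ge1}\sin(jt)/j$ obey the classical uniform bound $\int_0^\pi\frac{\sin t}t\,dt<2$. So the transform has modulus at most $5$.

Let $k_j$ be $x/5$ shifted by $j$ places, and let $v_j=(-1)^jk_j$. By Parseval's identity, the key and value matrices have norm at most one. Moreover, $\kappa$ is a real polynomial of degree at most $2D$, and $\nu(\zeta)=\kappa(-\zeta)$.

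*A zero inside the unit disk.* For real $\rho$, we have $\kappa(\mathrm i\rho)\nu(\mathrm i\rho)=|\kappa(\mathrm i\rho)|^2$. The only even index in the support of $x$ is $0$, so $\kappa_j=2x_j/25$ for odd $j$. At $\rho=1-1/D$ we have $\rho^j\ge1/4$ for $j\le D$. Therefore
$$\operatorname{Im}\kappa(\mathrm i\rho)=\frac2{25}\sum_{j\le D,\ j\text{ odd}}\frac{\rho^j}j\ge\frac{\ln D}{100}\ge\frac{\log_2D}{200}=\theta^{-1/2}.$$
By the intermediate value theorem, $Q=1-\theta\kappa\nu$ has a zero $\zeta_*$ on the imaginary axis with $|\zeta_*|\le1-1/D$.

*Length of the amplifier.* Suppose that $|c_j|<2$ for all $j\le D^2$. The polynomial
$$Q(\zeta)\sum_{j\le D^2}c_j\zeta^j-1$$
has only terms of degree above $D^2$, and the moduli of its coefficients sum to at most $2(D^2+1)(1+4D^2)$. Evaluating at $\zeta_*$ gives $1\le2(D^2+1)(1+4D^2)e^{-D}$, which is false for large $D$. So we have an amplifier of length $T\le D^2$.

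*Conclusion.* Proposition B.2 produces an instance with $b$ and $d$ polynomial in $D$, $\|K\|\le3$ and $\|V\|\le2$. Then $\lambda=\mathcal O(\log D)$ and $\gamma\le45\theta$. Hence $\lambda^2\gamma\le C_*$ for an absolute constant $C_*$. This completes the proof of Theorem 4.1. □

**Remark B.3 (Both logarithms in Theorem 3.3 are necessary).** Use the tokens $(k_j,v_j)_{j\le D^2}$ of Appendix B.4 as a block, with zero entrance weights. Then $E^{\rm seq}=0$. By (2), the derivative of $\mathcal F$ at zero is right multiplication by
$$N=\theta\,\mathcal U(K^\top K)\,\mathcal U(V^\top V).$$
The matrix $(I-N)^{-1}-I$ contains the entry $c_T$, of modulus at least $2$. This forces $\|N\|>1/2$. So $\varepsilon_1>\varepsilon_0/2$ for some small $E^{(0)}$, although $\gamma\le2\theta=\mathcal O(\lambda^{-2})$.
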